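# Descent Steps Can Drift: Classical Proximal Bundle Methods with Constant Parameters Depend on the Sublevel-Set Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\nu$-Hölder smooth convex problems, the classical proximal bundle method (PBM) with proximal parameter $\rho=\epsilon/D^2$ needs $O(D^2\epsilon^{-2/(1+\nu)})$ iterations. Here $D$ bounds the distance from any point of the initial sublevel set to the solution set. Liao and Zheng replace $D$ by the initial distance only after changing the descent test. We show that such a change is necessary.

Normalize the Hölder constant and the initial distance to one. We prove that the worst-case number of iterations to obtain an $\epsilon$-optimal center, minimized over all constant proximal and descent parameters, is
$$\Theta\Big(\epsilon^{-\frac{2}{1+\nu}}\min\big\{D^2,\ \epsilon^{-\frac{1-\nu}{1+\nu}}\big\}\Big),\qquad \nu\in[0,1].$$
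Thus, if $D$ is unrestricted, no constant tuning is optimal for Lipschitz problems. For unrestricted $D$ and a fixed descent parameter, the usual choice $\rho=\epsilon$ needs $\Omega(\epsilon^{-4/(1+\nu)})$ iterations. This is $\epsilon^{-4}$ in the Lipschitz case and $\epsilon^{-2}$ in the smooth case.

The lower bounds hold for the full cutting-plane model in high dimension. For unrestricted $D$ and a fixed descent parameter, they also hold in three variables for the restarted two-cut model.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex, has a nonempty solution set $X^\star$, and satisfies
$$\|g-g'\|\le L\|x-x'\|^\nu\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x'),\tag{1}$$
for some $\nu\in[0,1]$. The classical PBM takes proximal steps with parameter $\rho$ on a lower model of $f$. It moves its center when a trial point achieves a fraction $\beta$ of the predicted decrease.

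Two lengths appear in the analysis of a run started at $y_0$:
$$d\ge\operatorname{dist}(y_0,X^\star),\qquad D\ge\sup\{\operatorname{dist}(x,X^\star): f(x)\le f(y_0)\}.$$
Oracle complexity is normally expressed through $d$. Bounds for the classical PBM use either $D$ or the largest distance from a center to $X^\star$ [1, 2, 3].

In particular, Liao and Zheng [1] prove the bound $O(L^{2/(1+\nu)}D^2\epsilon^{-2/(1+\nu)})$ for $\rho=\epsilon/D^2$ and $\nu<1$. They warn that the distance traveled by the centers depends on $\rho$, so it cannot simply be used to tune $\rho$ [1, Remark 3]. Their variant with an absolute error test satisfies the same bound with $d$ in place of $D$. This leaves a question: *does the descent test really need $D$?*

For $\nu<1$ it does, however the constant parameters are chosen. A small $\rho$ allows one descent step to carry the center far along a nearly flat valley. The center then returns in short steps, each of which requires a long cycle of null steps.

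### 1.1 Our contributions

We normalize $L=d=1$. The general case follows from the substitutions
$$\epsilon\to\frac{\epsilon}{Ld^{1+\nu}},\qquad \rho\to\frac{\rho d^{1-\nu}}{L},\qquad D\to\frac Dd .$$
For $D\in[1,\infty]$, define
$$r=\frac{1-\nu}{1+\nu},\qquad \theta=\max\{1-\beta,\epsilon\},\qquad \Gamma=\epsilon+\min\{\rho D^2,\ \rho+1-\beta\},$$
$$\mathcal T=\frac{\Gamma^{1+r}}{\rho\,\theta^{r}\,\epsilon^{1+2r}}.\tag{2}$$

We first prove that, for small $\epsilon$ and all $\rho,\beta,D,\nu$, the classical PBM can need $\Omega(\mathcal T)$ iterations even if it keeps every cut (Theorem 1). For $D=\infty$ and fixed $\beta$, three variables suffice against the restarted two-cut model implemented in [1] (Theorem 2).

We then prove a matching upper bound when $\nu<1$, $\rho\le\epsilon^{-r}$, $\beta\le1-\epsilon$, and $\beta$ is bounded away from zero (Theorem 3). Optimizing the parameters gives the best possible constant tuning for every $\nu\in[0,1]$ (Corollary 1). Table 1 lists the consequences when only the initial distance is bounded.

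**Table 1.** Worst-case complexity for $L=d=1$ and $D=\infty$. The first two rows are proved here.

| Method | $\nu=0$ | $\nu\in(0,1)$ | $\nu=1$ |
|---|---|---|---|
| Descent test, $\rho=\epsilon$, fixed $\beta$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4/(1+\nu)})$ | $\Omega(\epsilon^{-2})$, $\widetilde O(\epsilon^{-2})$ |
| Descent test, best constant $(\rho,\beta)$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-(3-\nu)/(1+\nu)})$ | $\Theta(\epsilon^{-1})$ |
| Absolute error test, $\rho=1$ [1] | $O(\epsilon^{-2})$ | $O(\epsilon^{-2/(1+\nu)})$ | $O(\epsilon^{-1})$ |

In the second row, both parameters may depend on $\epsilon$. The two tests studied in [1] are therefore polynomially separated for every $\nu<1$.

### 1.2 Related work

Kiwiel [2] proved the $O(\epsilon^{-3})$ bound for Lipschitz problems. Díaz and Grimmer [3] treated smoothness and growth, and obtained $O(\epsilon^{-2})$ by tuning $\rho$. Liao and Zheng [1] extended these rates to Hölder smooth composite problems. Our Theorem 3 combines their estimates with a standard bound on the distance from the centers to $X^\star$; see [2, 4].

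Liang and Monteiro [5] obtained optimal bounds in terms of $d$ with a different test. They also noted that the available bounds for the classical method fall short of theirs. That comparison concerns upper bounds only. Lin and Zhang [6] recently obtained accelerated rates under quadratic growth by changing both the test and the query points. To our knowledge, no earlier lower bound rules out an optimal tuning of the classical method.

General oracle lower bounds have order $\epsilon^{-2/(1+3\nu)}$ [7], which is smaller than all the rates in Table 1. Zhang, Saha and Vishwanathan [8] gave lower bounds for regularized cutting-plane methods, which correspond to one null-step cycle with $\nu=0$.

Our constructions use three known ideas: chains that reveal one coordinate per query [7, 9], zigzagging of the Frank–Wolfe method [10], and convex extension of first-order data [11].

### 1.3 Paper outline

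Section 2 fixes the setting. Section 3 constructs long null-step cycles. Section 4 adds the drift and proves the complexity bounds, and Section 5 concludes. The appendix proves an extension lemma.

## 2 Preliminaries

Throughout, $\lambda=1/\rho$ and $\alpha=\nu/(1+\nu)\in[0,\frac12]$, so that $2\alpha=1-r$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The absolute constant $\epsilon_0>0$ is sufficiently small.

### 2.1 Classical proximal bundle methods

Given a center $y$ and a convex model $\hat f\le f$, an iteration computes the trial point
$$z=\arg\min_x\ \hat f(x)+\tfrac\rho2\|x-y\|^2 .$$
The center moves to $z$ if
$$f(y)-f(z)\ge\beta\big(f(y)-\hat f(z)\big).\tag{3}$$
Such an iteration is a *descent step*, and any other is a *null step*. A *cycle* consists of all iterations with the same center.

Models are *admissible* if each lies above the newest cut and, after a null step, above the aggregate cut $x\mapsto\hat f(z)+\rho\langle y-z,x-z\rangle$. This is Assumption 1 of [1] without a composite term. We use two admissible choices.

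- The **full model** is the maximum of all cuts obtained so far.
- The **restarted two-cut model** starts each cycle with the cut at the center. After a null step, it is the maximum of the newest cut and the aggregate cut.

Let $\mathcal P(D)$ be the set of instances, in any dimension, with $L=d=1$ and sublevel-set radius at most $D$. For $\nu=0$, an instance includes the oracle's choice of subgradients. Let $T$ be the number of iterations until a center is $\epsilon$-optimal. Let $T^\star(\rho,\beta,\epsilon,D)$ be the supremum of $T$ over $\mathcal P(D)$ and all admissible models.

The upper bound uses the following facts. For a center $y\notin X^\star$, put
$$\Phi=f(y)-\min f,\qquad \Delta=f(y)-\min_x\{f(x)+\tfrac\rho2\|x-y\|^2\}.$$

**Lemma 1** ([1, Lemmas 1, 6, 8 and the proof of Theorem 1]). *For admissible models and $L=1$, the following hold.*

1. *Each trial point satisfies $f(x)\ge f(z)+\rho\langle y-z,x-z\rangle-e$ for all $x$, where $e=f(z)-\hat f(z)$.*
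2. *A descent step decreases $f$ by at least $\beta\Delta$, and*
$$\Delta\ge\min\Big\{\frac{\Phi^2}{2\rho\operatorname{dist}(y,X^\star)^2},\ \frac\Phi2\Big\}.$$
3. *The length of the cycle at $y$ is at most*
$$3+4\log\frac1{1-\beta}+\frac{8\lambda}{(1-\nu)((1-\beta)\Delta)^r}\quad(\nu<1),\qquad 3+\frac{\log_+(\lambda^2/(1-\beta))}{\log(1+\rho)}\quad(\nu=1).$$

### 2.2 From polyhedral to Hölder smooth functions

We first run the method on a polyhedral function $P$, a maximum of finitely many affine *pieces*. Call $z$ *regular* if exactly one piece $\ell$ is active at $z$ and every other piece $\ell'$ satisfies
$$\|\nabla\ell-\nabla\ell'\|\le\tfrac1{16}\big(\ell(z)-\ell'(z)\big)^\alpha.\tag{4}$$

**Lemma 2** (Extension). *Suppose one piece of $P$ is identically zero. Let $Z$ be a finite set of regular points such that $Z_0=\{z\in Z:P(z)=0\}$ is nonempty. Then there is a convex $f$ satisfying (1) with $L=1$ such that $\min f=0$ and*
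$$f(z)=P(z),\qquad \nabla P(z)\in\partial f(z)\qquad(z\in Z).$$
*Suppose also that $0<\Phi\le\frac1{16}$ and $\operatorname{dist}(z,Z_0)\le A(1+P(z)/\Phi)$ for all $z\in Z$. Then $f(x)\le\Phi$ implies $\operatorname{dist}(x,X^\star)\le3A+4\sqrt\Phi$.*

The proof is in Appendix A. If $Z$ contains the initial point and the trial points of a finite run on $P$, then the method makes the same run on $f$.

## 3 Long null-step cycles under Hölder smoothness

### 3.1 A chain of cuts

Fix $G>0$, coefficients $a_j\in[1,2]$, and $p=(p_1,1,\dots,1)\in\mathbb R^m$ with $p_1\ge1$. Let $p^t$ agree with $p$ in its first $t$ coordinates and vanish elsewhere. With $\mathbf e_j$ the standard basis, define
$$\gamma_1=\frac G{p_1}\mathbf e_1,\qquad \gamma_j=G\Big((1+a_j)\mathbf e_j-\frac{a_j}{p_{j-1}}\mathbf e_{j-1}\Big)\quad(j\ge2).\tag{5}$$
Then $\|\gamma_j\|\le4G$ and $\langle\gamma_j,p\rangle=G$.

**Lemma 3.** *Let $1\le t<m$, $\eta>0$ and $v=-(\eta/G)p^t$. Then*
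$$\langle\gamma_j,v\rangle=-\eta\ \ (j\le t),\qquad \langle\gamma_{t+1},v\rangle=a_{t+1}\eta,\qquad \langle\gamma_j,v\rangle=0\ \ (j>t+1).$$
*Suppose $\bar v$ is supported on the first $t$ coordinates, $\bar v\ge v$ coordinatewise, and $\langle p,\bar v-v\rangle=\lambda G$. Then $v$ minimizes $\max_{j\le t}\langle\gamma_j,\cdot\rangle+\frac\rho2\|\cdot-\bar v\|^2$.*

*Proof.* The inner products follow from (5). On the first $t$ coordinates, the matrix with columns $\gamma_1,\dots,\gamma_t$ is upper bidiagonal. Its diagonal is positive and its superdiagonal is negative. Back substitution therefore gives $\bar v-v=\lambda\sum_{j\le t}w_j\gamma_j$ with $w_j\ge0$.

Taking the inner product with $p$ gives $\sum_jw_j=1$. All $t$ cuts have the same value at $v$, so this is the optimality condition. ∎

### 3.2 Slow valleys

Consider a function $\sigma x+\chi(v)$ with $x\in\mathbb R$ and $\sigma>0$. Every cut has slope $\sigma$ in $x$. Hence each trial point lowers the center's $x$-coordinate by $\lambda\sigma$. This contributes
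$$s=\lambda\sigma^2$$
to both the actual and the predicted decrease. The $v$-coordinates take a proximal step on the model of $\chi$.

**Proposition 1.** *Fix $\sigma>0$, an integer $\bar k\ge1$, and one of the two models. There are $\mu\in(0,2(1-\beta)s]$, a polyhedral $\chi$ whose pieces have gradient norm at most $\mu^\alpha/64$, and a starting point $v^\circ$ with $\chi(v^\circ)=\mu$, such that the first $\bar k$ cycles satisfy the following.*

1. *At $v^\circ$ and at each trial point, $\chi\ge0$ and the active piece exceeds all others by at least $\mu$.*
2. *For the full model, each cycle after the first has length at least $c\lambda\mu^{-r}$. At each trial point, the model of $\chi$ is at least $-3\mu$ and $\|v-v^\circ\|\le3\sqrt{\lambda\mu\bar k}$.*
3. *For the restarted two-cut model, $\chi$ is univariate and each cycle has length at least $c\beta\lambda\mu^{-r}$.*

*Proof.* **Case 1: the full model.** Set
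$$\mu=\frac{(1-\beta)s}{2\beta+1/2},\qquad N=\lfloor2^{-16}\lambda\mu^{-r}\rfloor .$$
If $N<2$, the constant function $\chi\equiv\mu$ suffices. Otherwise use (5) with
$$G=\sqrt{N\mu/\lambda}\le\mu^\alpha/256,\qquad p_1^2=N/2,\qquad m=(\bar k-1)N+2.$$
Take $a_{t+1}=1$ if $t\equiv1\pmod N$, and $a_{t+1}=2$ otherwise. Let $\chi=\max_j\langle\gamma_j,\cdot\rangle$ and $v^\circ=(\mu/G)p^1$. At $v^\circ$, the first piece equals $\mu$ and the others are nonpositive.

We show by induction that iteration $t$ uses the first $t$ pieces, belongs to cycle $k=1+\lceil(t-1)/N\rceil$, and produces
$$v_t=-\frac{\eta_t}Gp^t,\qquad \eta_t=\mu\,\frac{(k-1/2)N}{N/2+t-1}\in[\mu,3\mu].\tag{6}$$
Note that $\eta_t=\mu$ when $t\equiv1\pmod N$.

The center $\bar v$ of cycle $k$ is either $v^\circ$ or $-(\mu/G)p^{(k-2)N+1}$. In both cases,
$$\chi(\bar v)=\mu,\qquad \bar v\ge v_t,\qquad \langle p,\bar v-v_t\rangle=N\mu/G=\lambda G .$$
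Lemma 3 gives (6) and shows that the oracle returns piece $t+1$.

The actual decrease is $s+\mu-a_{t+1}\eta_t$, and the predicted decrease is $s+\mu+\eta_t$. If $t\equiv1\pmod N$, the left side of (3) minus its right side equals $(1-\beta)s-2\beta\mu=\mu/2$. Otherwise it is at most $(1-\beta)s-(1+2\beta)\mu=-\mu/2$. This completes the induction.

Each cycle after the first thus has length $N$. The margins and model values follow from Lemma 3. The distance bound follows from $\|v_t\|^2=\lambda\eta_t(k-\frac12)$ and $\|v^\circ\|^2=\lambda\mu/2$.

**Case 2: the restarted two-cut model.** Set $\mu=(1-\beta)s/3$, $G=\mu^\alpha/256$, $v^\circ=\mu/G$, and
$$\chi(v)=\max\{G|v|,\ 2G|v|-\lambda G^2/10\}.$$
Measure positions in units of $\lambda G$ and values in units of $\lambda G^2$. The proximal parameter becomes one, and the function becomes $\max\{|u|,2|u|-\frac1{10}\}$. Write $\hat s,\hat\mu$ for the rescaled $s,\mu$, and put
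$$\bar y=\frac{(1-\beta)\hat s}{2\beta}=\frac{3\hat\mu}{2\beta}.$$
Since $1/\hat\mu=2^{-16}\lambda\mu^{-r}$, it suffices to obtain cycles of length at least $1/(34\bar y)$. If $\bar y\ge\frac1{30}$, use $\chi\equiv\mu$ instead.

Otherwise, consider a center with $\hat\mu/2\le|y|\le\bar y$, as holds initially. By symmetry, assume $y>0$. The first trial point is $y-1$, where the active piece is $-2u-\frac1{10}$. If that point is rejected, the second is $z=-\frac1{30}$. Its aggregate cut is $u\mapsto(y-z)u-b$, with
$$b=\tfrac1{30}\big(\tfrac{29}{30}-y\big)\in\big[\tfrac1{33},\tfrac1{30}\big].$$

Suppose a rejected point $z$ has an aggregate cut of this form, with
$$b\le\tfrac1{30},\qquad b/2\le|z|\le2b.\tag{7}$$
The new cut is $u\mapsto\operatorname{sign}(z)u$. Put $q=1+|z|-y\operatorname{sign}(z)\in[0.96,1.1]$. The two cuts meet at
$$z'=-\operatorname{sign}(z)\,b/q .$$
The optimality condition at $z'$ holds with weight $w=(|z|+|z'|)/q$ on the new cut, and $w\in[b,4b]\subset(0,1)$. So $z'$ is the next trial point, and $b'=(1-w)b$. It follows that (7) persists and
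$$|z'|\ge|z|/3,\qquad b'\le b(1-b),\qquad 1/b'\le1/b+5.\tag{8}$$

At every trial point the model value is $-|z|$. The true value is $|z|$, except at the first point, where it is larger. From the second point on, (3) is therefore equivalent to
$$|z|\le\frac{1-\beta}{1+\beta}(\hat s+|y|),$$
and this condition is also necessary at the first point. Its right side lies in $[3\hat\mu/2,\bar y]$, so the first two points are indeed rejected.

By (8), the cycle ends at a point with $\hat\mu/2\le|z|\le\bar y$, and the argument applies to the next center. If the cycle has length $j$, then
$$\frac1{2\bar y}\le\frac1b\le33+5(j-2)\le17j .$$

Finally, the active piece at $y-1$ has margin greater than $\frac12$. All other points satisfy $\hat\mu/2\le|z|\le\frac1{15}$, so their margin is at least $\min\{2|z|,\frac1{30}\}\ge\hat\mu$. ∎

## 4 Complexity in terms of the initial distance

### 4.1 Analysis outline

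Take $\beta=\frac12$, $D=\infty$ and $\rho$ small. We show that three iterations can move the center to distance $R\asymp\rho^{-1/2}$ from the solution, with an objective gap of order $\epsilon$.

At that point we start a valley of slope $\sigma\asymp\epsilon/R$. Each cycle gains only $s\asymp\epsilon^2$ and, by Proposition 1, costs $\Omega(\rho^{-1}\epsilon^{-2r})$ iterations. The total is
$$\underbrace{\Omega(\epsilon^{-1})}_{\text{number of cycles}}\cdot\underbrace{\Omega(\rho^{-1}\epsilon^{-2r})}_{\text{cycle length}},$$
which grows as $\rho$ decreases.

### 4.2 A descent step that drifts

**Proposition 2.** *Let $\epsilon\le\epsilon_0$, $H\ge128\epsilon$ and $R=\sqrt{\lambda H}$. Suppose that either*

- *(i) $R=\frac1{16}$, or*
- *(ii) $R\ge1$ and $H\le2^{-18}(1-\beta)$.*

*Then there is an instance in $\mathcal P(16R)$ on which the full model needs at least*
$$\frac{c\,H^{1+r}}{\rho(1-\beta)^r\epsilon^{1+2r}}\tag{9}$$
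*iterations to produce an $\epsilon$-optimal trial point. For the restarted two-cut model, $\beta$ times this bound holds on an instance in $\mathcal P(\infty)$ with three variables.*

*Proof.* Set $\sigma=8\epsilon/R$ and $\bar k=\lfloor H/(16\epsilon)\rfloor\ge8$. Take $\chi,v^\circ,\mu$ from Proposition 1. Since $s=64\epsilon^2/H$,
$$\mu\le128(1-\beta)\epsilon^2/H\le\epsilon.\tag{10}$$
In the variables $(x_1,x_2,v)$, define
$$V=\sigma x_2-2\epsilon+\chi(v),\qquad x^\star=(0,0,v^\circ),\qquad y^\circ=(0,R,v^\circ).$$
Then $V(x^\star)\le-\epsilon$ and $6\epsilon\le V(y^\circ)\le7\epsilon$.

In case (i), let $P=\max\{0,V\}$ and $y_0=y^\circ$.

In case (ii), put $\Phi=4H/(1-\beta)$. Let $y_0=(1,0,v^\circ)$ and $P=\max\{0,V,\ell_0,\ell_1,\ell_2\}$, where
$$\begin{aligned}\ell_0&=4\Phi x_1+5\rho Rx_2-3\Phi,\\ \ell_1&=-4\Phi x_1+5\rho Rx_2-3\Phi,\\ \ell_2&=\rho x_1-\rho Rx_2-H.\end{aligned}$$
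Here $\rho\le\rho R\le H\le\Phi/4$, $\Phi\le2^{-16}$ and $\lambda\Phi\ge4$. Consequently,
$$\ell_0=\ell_1\le-\Phi,\quad \ell_2\le-H\qquad\text{whenever }x_1=0,\ 0\le x_2\le R.\tag{11}$$

**Step 1: the drift in case (ii).** At $y_0$ we have $\ell_0=\Phi$, and all other pieces are nonpositive. The first trial point is therefore
$$z_1=(1-4\lambda\Phi,\,-5R,\,v^\circ).$$
There,
$$\ell_1=16\lambda\Phi^2-7\Phi-25H\ge12\lambda\Phi^2>\Phi,$$
and all other pieces are nonpositive. This is a null step.

Both models now equal $\max\{\ell_0,\ell_1\}$. Since $4\lambda\Phi\ge1$, the next point is $z_2=(0,-5R,v^\circ)$. There $\ell_2=4H$, $\ell_0=\ell_1\le-3\Phi$ and $V<0$. The actual decrease is $\Phi-4H=\beta\Phi$, while the predicted decrease exceeds $\Phi$. This is also a null step.

The third model lies between $\ell_2$ and $\max\{\ell_0,\ell_1,\ell_2\}$. We have $y_0-\lambda\nabla\ell_2=y^\circ$ and $\ell_2(y^\circ)=-2H>-\Phi$. By (11), the third trial point is $y^\circ$. It is accepted, because
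$$\Phi-7\epsilon-\beta(\Phi+2H)=4H-2\beta H-7\epsilon>0 .$$

**Step 2: the valley.** Consider the first $\bar k$ cycles on $V$ from $y^\circ$. Since $\bar k\lambda\sigma\le R/2$, their trial points have $x_1=0$ and $x_2\in[R/2,R]$. Hence $V\ge2\epsilon$ at these points, and $P=V$ there, using (11) in case (ii).

The restarted model has discarded $\ell_0,\ell_1,\ell_2$. For the full model, the model value at each of these points is at least $2\epsilon-3\mu\ge-\epsilon>-H$. By (11), retaining $\ell_0,\ell_1,\ell_2$ changes neither the trial points nor their model values.

The run on $P$ therefore follows these $\bar k$ cycles. Since $\bar k-1\ge H/(32\epsilon)$, Proposition 1 and (10) give the claimed iteration counts. Every point visited so far has $P\ge2\epsilon$, while $P(x^\star)=0$.

**Step 3: regularity.** Let $Z$ consist of $x^\star$, $y_0$ and all these trial points. At a point of $Z$, pair the active piece with any other piece. The preceding estimates give the following bounds, where we use the first row that applies.

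| Pair | Margin at least | Gradient difference at most |
|---|---|---|
| contains $\ell_0$ or $\ell_1$ | $\Phi$ | $12\Phi+\mu^\alpha/64$ |
| contains $\ell_2$ | $H$ | $3H+\mu^\alpha/64$ |
| zero and a piece of $V$ | $\epsilon$ | $128\epsilon+\mu^\alpha/64$ |
| two pieces of $V$ | $\mu$ | $\mu^\alpha/32$ |

Each margin bound $\omega$ that occurs satisfies $\mu\le\omega\le1$, and so $\omega\le\sqrt\omega\,\omega^\alpha$. Thus (4) follows from $\Phi\le2^{-16}$ and $\epsilon\le\epsilon_0$. Lemma 2 gives a function $f$ with the same run, and $\|y_0-x^\star\|\le1$.

**Step 4: the sublevel set for the full model.** We have $\lambda\mu\bar k\le R^2/16$, so all valley points lie within $2R$ of $x^\star$. In case (ii), $y_0$ and $z_2$ lie within $5R$ of $x^\star$, and
$$\|z_1-x^\star\|\le4\lambda\Phi+5R\le5R\big(1+P(z_1)/\Phi\big).$$
Apply Lemma 2 with $A=5R$ at the level $P(y_0)$. The sublevel-set radius is at most $15R+4\sqrt{P(y_0)}\le16R$. ∎

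### 4.3 Lower bounds for all parameters

When $\Gamma$ has the same order as $\epsilon$, one cycle suffices.

**Proposition 3.** *Suppose $\epsilon\le\epsilon_0$ and $\rho\le2^{35}\epsilon$. On some instance in $\mathcal P(1)$, the full model has $T\ge c\lambda(\theta\epsilon)^{-r}$.*

*Proof.* Put $\mu=\min\{\epsilon,2^{56}\theta\epsilon\}$ and $G=\mu^\alpha/256$. For $\epsilon\le2^{-56}$, we have $\mu\ge\max\{\theta\epsilon,2^{56}\epsilon^2\}$. Hence $G\ge\sqrt\mu/256\ge2^{20}\epsilon$ and $\lambda G^2\ge6\epsilon$.

Let $\bar t=\lfloor(\lambda G^2-3\epsilon)/(2\mu)\rfloor$. Use (5) with $p_1=1$, $a_j=2$ and $m=\bar t+1$. Define
$$P(v)=\max\Big\{0,\ \max_j\langle\gamma_j,v\rangle-\mu\Big\},\qquad y_0=\frac{3\epsilon}G\mathbf e_1 .$$
The initial value $\Phi=3\epsilon-\mu$ lies in $[2\epsilon,3\epsilon]$. While the center is $y_0$, Lemma 3 gives
$$z_t=-\frac{\eta_t}Gp^t,\qquad \eta_t=\frac{\lambda G^2-3\epsilon}t .$$
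For $t\le\bar t$, the model value at $z_t$ is negative, and
$$P(z_t)=2\eta_t-\mu\ge3\mu\ge(1-\beta)\Phi .$$
All these steps are therefore null steps. Thus $T\ge\bar t+1\ge\lambda G^2/(4\mu)\ge c\lambda(\theta\epsilon)^{-r}$.

To control the sublevel set, form $z_t'$ from $z_t$ by setting coordinate $t+i$ to $-(2/3)^i\eta_t/G$ for every $i\ge1$. Then $\langle\gamma_j,z_t'\rangle\le0$ for all $j$, and
$$\|z_t-z_t'\|\le\eta_t/G\le P(z_t)/G .$$
The points $0,y_0,z_t,z_t'$ are regular, because their margins are at least $\mu$ and gradient differences are at most $8G$. Apply Lemma 2 with $A=3\epsilon/G$. The resulting sublevel-set radius, and hence the initial distance, is at most one. ∎

**Theorem 1** (Full model). *Let $\nu\in[0,1]$, $D\in[1,\infty]$, $\rho>0$, $\beta\in(0,1)$ and $\epsilon\le\epsilon_0$. On some instance in $\mathcal P(D)$, the classical PBM with the full model has $T\ge c\,\mathcal T$. If $\Gamma>2^{35}\epsilon$, the bound also holds for the first $\epsilon$-optimal trial point.*

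*Proof.* Put $H'=2^{-18}\min\{1-\beta,\rho D^2\}$. Choose $H=H'$ if $H'\ge\rho$, and $H=\rho/256$ otherwise. In both cases $H\ge\max\{\rho,H'\}/256$, so
$$\Gamma\le\epsilon+2^{27}H .$$
Moreover, $R=\sqrt{\lambda H}$ satisfies $16R\le D$ and one of the conditions (i), (ii) of Proposition 2.

If $H\ge128\epsilon$, then $H\ge c\Gamma$. Since $1-\beta\le\theta$, the bound (9) is at least $c\mathcal T$.

Otherwise $\rho\le\Gamma\le2^{35}\epsilon$. Then $\mathcal T\le C\lambda(\theta\epsilon)^{-r}$, and Proposition 3 applies. ∎

**Theorem 2** (Three variables). *Let $\nu\in[0,1]$, $D=\infty$, $\rho>0$, $\beta\in(0,1)$ and $\epsilon\le\epsilon_0(1-\beta)$. On some instance in $\mathcal P(\infty)$ with $n=3$, the restarted two-cut model needs at least $c\beta\mathcal T$ iterations to produce an $\epsilon$-optimal trial point.*

*Proof.* Choose $H$ as in the previous proof. Then $H\ge2^{-26}(1-\beta)\ge128\epsilon$. Hence $H\ge c\Gamma$, and Proposition 2 gives the claim. ∎

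### 4.4 Matching upper bounds and the best tuning

**Theorem 3.** *Let $\epsilon\le\min\{\frac12,1-\beta\}$ and $\rho\le\epsilon^{-r}$. If $\nu<1$, then*
$$T^\star(\rho,\beta,\epsilon,D)\le C_\nu\,\beta^{-3}\,\mathcal T,$$
*where $C_\nu$ depends only on $\nu$. If $\nu=1$, then*
$$T^\star(\rho,\beta,\epsilon,D)\le\frac C{\beta^2\rho}\Big(\frac\Gamma\epsilon+\log\frac1\epsilon\Big)\Big(1+\log\frac1{\rho(1-\beta)}\Big).$$

*Proof.* Let $x^\star$ be the minimizer nearest to $y_0$. At a descent step from $y$ to $z$, the test (3) gives $e\le\frac{1-\beta}\beta(f(y)-f(z))$. Lemma 1(1) at $x^\star$ gives
$$\|z-x^\star\|^2\le\|y-x^\star\|^2+2\lambda e .$$
Sum over descent steps and use $f(y_0)-\min f\le1$. Every center then satisfies
$$\rho\operatorname{dist}(y,X^\star)^2\le\min\Big\{\rho D^2,\ \rho+\frac{2(1-\beta)}\beta\Big\}\le\bar\Gamma:=\frac{2\Gamma}\beta.\tag{12}$$

Consider the centers whose gap lies in $(u,2u]$, where $u=2^i\epsilon$ and $i\ge0$. By Lemma 1(2), they satisfy
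$$\Delta\ge\frac{u^2}{2\max\{\bar\Gamma,u\}}\ge\frac{2^i\epsilon^2}{2\bar\Gamma},$$
and there are at most $\frac4\beta\max\{\bar\Gamma/u,1\}$ of them. The total number of cycles is therefore at most
$$C\beta^{-2}\big(\Gamma/\epsilon+\log(1/\epsilon)\big).\tag{13}$$
For $\nu=1$, multiply (13) by the bound in Lemma 1(3) and use $\rho\le1$.

For $\nu<1$, the last term in Lemma 1(3) contributes at most
$$C_\nu\sum_{i\ge0}\frac{\bar\Gamma}{\beta\epsilon}\,\lambda\Big(\frac{\bar\Gamma}{(1-\beta)2^i\epsilon^2}\Big)^r\le C_\nu\beta^{-3}\mathcal T .$$
The remaining terms contribute at most $C_\nu(1-\beta)^{-r}$ times (13). They are absorbed because $\Gamma\ge\max\{\rho,\epsilon\}$ and $\rho\le\epsilon^{-r}$ imply $\mathcal T\ge(1-\beta)^{-r}\max\{\Gamma,1\}/\epsilon$. ∎

**Corollary 1** (Best constant parameters). *For $\nu\in[0,1]$, $D\in[1,\infty]$ and $\epsilon\le\epsilon_0$,*
$$\inf_{\rho>0,\ \beta\in(0,1)}T^\star(\rho,\beta,\epsilon,D)=\Theta\Big(\epsilon^{-\frac2{1+\nu}}\min\big\{D^2,\ \epsilon^{-\frac{1-\nu}{1+\nu}}\big\}\Big),$$
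*with constants depending only on $\nu$. The same holds if only the full model is allowed.*

*Proof.* If $\rho D^2\ge\rho+1-\beta$, then $\Gamma\ge\max\{\rho,\theta\}$, so $\mathcal T\ge\epsilon^{-1-2r}$. Otherwise $\Gamma\ge\max\{\rho D^2,\epsilon\}$, so $\mathcal T\ge D^2\epsilon^{-1-r}$. Theorem 1 gives the lower bound, since $1+r=2/(1+\nu)$.

For the upper bound, apply Theorem 3 with $\beta=\frac12$. The choice $\rho=1$ gives $O(\epsilon^{-1-2r})$, which settles $\nu=1$. For $\nu<1$ and finite $D$, the choice $\rho=\epsilon/D^2$ gives $O(D^2\epsilon^{-1-r})$. ∎

### 4.5 Comparison with the known rates

**The factor $D^2$.** For $\nu<1$ and $D^2\le\epsilon^{-r}$, Corollary 1 shows that no constant tuning improves the order of [1, Theorem 2]. This remains true when the initial distance is known and much smaller than $D$. For larger $D$, the best order is attained by $\rho=Ld^{\nu-1}$, which does not involve $\epsilon$.

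**Small proximal parameters.** For $D=\infty$ and fixed $\beta$, formula (2) becomes
$$\mathcal T\asymp\max\{\rho^{-1},\rho^r\}\,\epsilon^{-\frac{3-\nu}{1+\nu}}.$$
Setting $\rho=\epsilon$ in Theorems 1 and 3 gives the first row of Table 1. For $\nu=1$ and $\rho\le L$, the lower bound in the original units is $\Omega(L^2d^2/(\rho\epsilon))$. The dependence on $L/\rho$, which [1] reduces to a logarithm in terms of $D$, is thus at least linear in terms of $d$.

**The descent parameter.** For $D=1$, $\rho\ge\epsilon$ and $1-\beta\ge\epsilon$, formula (2) has order $\rho^r(1-\beta)^{-r}\epsilon^{-1-2r}$. For $\nu<1$, this matches the leading term of [1, Theorem 1], including the power of $1-\beta$, up to its factor $1/\beta$.

**Remark 1** (Scope). The hard instance depends on $\rho$, $\beta$ and $\epsilon$, and both parameters stay constant during a run. As in [1], Corollary 1 measures accuracy at the centers. For fixed $\beta$, $D=\infty$ and small $\epsilon$, Theorems 1 and 2 show that reporting the best trial point does not help. We have not determined the dependence on $\beta$ as $\beta\to0$, or the logarithmic factors for general $\rho$ when $\nu=1$.

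## 5 Conclusion

The descent test permits a model error proportional to the decrease just achieved. When $\rho$ is small, this error can move the center far from the solution set. We have shown that the resulting cost is real and determined the best complexity attainable with constant parameters. For every $\nu<1$, the absolute error test of Liao and Zheng is polynomially better in the worst case when only the initial distance is bounded. Natural next questions are whether one instance can defeat all values of $\rho$ at once, and which adaptive rules for $\rho$ prevent the drift.

## Appendix A. Proof of Lemma 2

We use the convex-envelope formula of [11]. For $z\in Z$, define
$$U_z(z+u)=P(z)+\langle\nabla P(z),u\rangle+\tfrac18\|u\|^{1+\nu}.$$
Let $U=\min_{z\in Z}U_z$, and let $f$ be its convex envelope. Thus $f(x)$ is the infimum of $\sum_iw_iU(x_i)$ over convex combinations $x=\sum_iw_ix_i$.

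**Interpolation.** The weighted arithmetic–geometric mean inequality gives $B^\alpha t\le B+t^{1+\nu}$ for $B>0$ and $t\ge0$. Together with (4), this shows that every piece $\ell'$ satisfies
$$U_z(z+u)-\ell'(z+u)\ge\tfrac{15}{16}\big(P(z)-\ell'(z)\big)+\tfrac1{16}\|u\|^{1+\nu}.\tag{14}$$
Hence $0\le P\le f\le U$. At $z\in Z$, it follows that $f(z)=P(z)$ and $\nabla P(z)\in\partial f(z)$. In particular, $\min f=0$ and $Z_0\subset X^\star$.

**Smoothness.** Concavity and subadditivity of $t\mapsto t^{(1+\nu)/2}$ give
$$\|a+u\|^{1+\nu}+\|a-u\|^{1+\nu}\le2\|a\|^{1+\nu}+2\|u\|^{1+\nu}.$$
Applying this to a function $U_z$ attaining the minimum at $x$ yields
$$U(x+u)+U(x-u)-2U(x)\le\tfrac14\|u\|^{1+\nu}.$$
The same inequality holds for $f$, by shifting all points of a convex combination by $\pm u$. For $g\in\partial f(x)$, we have $f(x-u)\ge f(x)-\langle g,u\rangle$, and so
$$f(x+u)\le f(x)+\langle g,u\rangle+\tfrac14\|u\|^{1+\nu}.$$

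Now take $g'\in\partial f(x')$ and $\|u\|=t\ge\|x-x'\|$ with $t>0$. Then
$$f(x')+\langle g',u\rangle\le f(x'+u)\le f(x')+\langle g,u\rangle+\tfrac14(2t)^{1+\nu}.$$
Maximizing over the direction of $u$ gives $\|g-g'\|\le t^\nu$. Letting $t$ decrease to $\|x-x'\|$ proves (1).

**Sublevel set.** Suppose $f(x)\le\Phi<\Phi'$. By (14) with $\ell'=0$, there is a convex combination $x=\sum_iw_i(z_i+u_i)$ with $z_i\in Z$ and
$$\sum_iw_i\Big(\tfrac12P(z_i)+\tfrac1{16}\|u_i\|^{1+\nu}\Big)\le\Phi'.$$
Convexity of the distance to $X^\star$ and Jensen's inequality give
$$\operatorname{dist}(x,X^\star)\le A\big(1+2\Phi'/\Phi\big)+(16\Phi')^{1/(1+\nu)}.$$
Let $\Phi'\downarrow\Phi$ and use $16\Phi\le1$. ∎
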